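# Beyond Bound Management: The Exact Precision Exponent of Repeated Analog Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) reads a matrix–vector product through a saturating analog-to-digital converter (ADC). The training architecture of Wu et al. (2026) handles saturation by halving the input and reading again, which spends several reads for the precision of one. We determine how much more those reads can deliver in the worst case, without a digital copy of the weights.

Suppose the conductances lie exactly on a grid of step $1/S$ in $[-1,1]$ and the ADC has $K\ge S$ intervals. For every fixed $m$ and sufficiently large arrays, the best error of $m$ reads, relative to full scale and at confidence $2/3$ per output, is
$$\Theta_m\big(S^{-1}(S/K)^{2-2^{1-m}}\big).$$
At fixed $S$, therefore, $m$ reads turn $b$ ADC bits into $(2-2^{1-m})b$ bits, up to an additive constant, and no more. Our construction makes the crossbar act as a modulo converter by feeding it the residual of a stochastic rounding. It needs a fine input converter, a small ADC rail, and read noise of at most half an ADC step. The lower bound covers adaptive randomized controllers, every rail, and i.i.d. noise of any law. It also shows that a fixed number of reads gains only a constant factor when $K\le S$.

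## 1 Introduction

AIMC performs matrix–vector multiplication (MVM) inside the array that stores the weights. Every result leaves the array through an ADC, whose resolution limits accuracy and accounts for much of the energy cost. Wu et al. (2026) recently scaled simulated analog training to 123M-parameter Transformers and found converter alignment essential. For the digital-to-analog converter (DAC) at the input, they prove that aligning the rail with the largest coordinate is asymptotically optimal among $\ell_p$ rails.

They carry the same principle to the ADC without a corresponding theorem. Since the ADC receives a current that is already formed, they adopt *bound management* (BM; Gokmen et al., 2017), which halves the input until no output clips. The last read then has a step of order at least $\|Wx\|_\infty/K$. When a row of a width-$D$ layer aligns with the input, this is of order $D/K$, however many retries were made. A controller could spend those retries on any inputs it likes, which raises the question:

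> **Q)** *How much precision can $m$ reads of an unknown crossbar extract from a saturating ADC?*

The answer depends on the granularity of the conductances. If they lie on a grid, so does their product with any integer vector. Subtracting an integer vector from the input therefore preserves the output modulo the grid step. Choosing that vector by stochastic rounding also makes the output small, whatever the weights are.

**Our contributions.** In the model of Section 1.1 we prove the following.

- **C1) A construction that improves on bound management.** For weights on a grid of step $1/S$ and $K\ge S$, a non-adaptive scheme with $m$ reads has error $O(DS^{-1}(S/K)^{2-2^{1-m}})$ at constant confidence. It assumes a fine DAC, a rail of at most $\min\{D,\sqrt{K/S}\}$, and noise of at most half an ADC step (Theorem 1).
- **C2) A matching lower bound for every fixed $m$.** On sufficiently large arrays, no adaptive controller improves on this by more than a factor depending on $m$ (Theorem 2). A second bound has absolute constants for all $m$ (Theorem 3).
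- **C3) The ADC resolution needed for exact readout.** With ternary inputs, large $D$, and $m$ non-adaptive noiseless reads, computing each output exactly with probability $2/3$ takes $\log_2S+(\log_2D)/(2-2^{1-m})\pm O_m(1)$ ADC bits (Corollary 4).

### 1.1 AIMC Read Model

**Saturating conversion.** As in Wu et al., $Q_{K,C}$ maps a real number to the nearest of $K+1$ equally spaced levels in $[-C,C]$. The rail is $C$ and the step is $2C/K$.

**Conductances and reads.** The array stores $W\in\mathcal G_S^{N\times D}$, where $\mathcal G_S=S^{-1}\mathbb Z\cap[-1,1]$ for a positive integer $S$. This idealizes a device with write granularity $1/S$. We also allow $\mathcal G_\infty=[-1,1]$. A *read* applies $u\in[-1,1]^D$ and returns $Q_{K,C}(Wu+\xi)$ coordinatewise, where $\xi$ is read noise. The DAC is thus ideal. This only strengthens the lower bounds, and Remark 5 treats a finite DAC for the construction.

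**Controllers.** An *$m$-read controller* receives $x\in[-1,1]^D$, makes at most $m$ reads, and outputs an estimate $\hat y$ of $Wx$. It may be randomized and may use unlimited digital computation. It has no prior knowledge of $W$, which reflects open-loop programming. It is *non-adaptive* if the inputs it applies do not depend on earlier answers. Throughout, we write
$$s=\min\{S,K\},\qquad L=K/s,\qquad \beta_m=2-2^{1-m},\qquad \varepsilon_m=s^{-1}L^{-\beta_m}.$$

### 1.2 Related Work

Conventional exact readout provisions about $\log_2(SD)$ ADC bits (Shafiee et al., 2016), and splitting the input into $m$ groups saves $\log_2m$ of them. Other work tunes thresholds or clipping to the workload (Kavishwar and Shanbhag, 2025; Chen et al., 2026). Kavishwar and Shanbhag already exploit the discreteness of the dot product.

The closest construction is that of Genov and Cauwenberghs (2001). They randomly modulate the input so that binary partial products concentrate in a range of order $\sqrt D$, and they precompute the contribution of the modulating vector from the stored weights. Input centering (Karfakis and Gupta, 2026) similarly relies on a static term $W\mu$. Our controller has no such information.

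Unwrapping a residue with a coarse estimate is the principle of modulo ADCs (Ordentlich et al., 2018), which use dedicated folding circuits. Refining a sampled count within a square-root window appears in Alman and Williams (2015). The recursion for $\beta_m$ also arises in batched bandits (Perchet et al., 2016).

Our small-ball lemma adapts the Fourier argument of Tao and Vu (2012), which descends from Halász (1977), so that each dimension has its own scale. Theorem 3 uses a grid version of O'Neil's (1971) bound on the edges cut by a hyperplane. We know of no earlier determination of the read–precision tradeoff for $m\ge2$.

## 2 Input Folding and Its Limits

### 2.1 Folding the output by digital preconditioning

**Reading the rounding residual.** Let $\operatorname{SR}$ round each coordinate independently and without bias to one of its two neighboring integers. Fix a row $w$ and put $y=\langle w,x\rangle/D$. For a gain $g>0$, set
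$$v=\operatorname{SR}(gx/D),\qquad e=gx/D-v.$$
Then
$$\langle w,e\rangle=gy-\langle w,v\rangle,\qquad \langle w,v\rangle\in S^{-1}\mathbb Z,\qquad \mathbb E\langle w,e\rangle=0,\qquad \operatorname{Var}\langle w,e\rangle\le g. \tag{1}$$
The variance bound follows from $\operatorname{Var}\operatorname{SR}(t)\le|t|$. Reading a suitable multiple of $e$ thus gives $gy$ modulo $1/S$, with error of order $\sqrt g/K$.

**Unwrapping.** An estimate of $y$ with error $\epsilon$ resolves the ambiguity if $g=1/(4S\epsilon)$. The new error is of order $\sqrt{S\epsilon}/K$. Iterating from one ordinary read gives the following result.

**Theorem 1 (Input folding).** *Let $0<\delta\le1/2$ and $0<C\le\min\{D,\sqrt L\}$. Suppose every noise coordinate has magnitude at most $C/K$. There is a non-adaptive $m$-read controller such that, for every $W\in\mathcal G_S^{N\times D}$, $x\in[-1,1]^D$ and row $i$,*
$$\Pr\big(|\hat y_i-(Wx)_i|>400\ln(4/\delta)\,\varepsilon_mD\big)\le\delta .$$

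The proof is in Appendix B. Replacing $\delta$ by $\delta/N$ covers all rows at once.

### 2.2 Can any other controller do better?

A controller could use incommensurate amplitudes, combine several moduli, or adapt to earlier answers. None of these changes the exponent. In the next two theorems, $c$ is a sufficiently large absolute constant and the rail $C>0$ is arbitrary. The noise is i.i.d. across rows and reads and independent of everything else. Its law is arbitrary, and it may be zero.

**Theorem 2 (Optimality of the exponent).** *Let $n=\lceil e^{cm^4}L^{\beta_m}\rceil$, and suppose $D\ge n$ and $N\ge cm^2n\ln n$. For every $m$-read controller there is $W\in\mathcal G_S^{N\times D}$ such that, on the all-ones input $\mathbf 1$,*
$$\frac1N\sum_{i=1}^N\Pr\Big(|\hat y_i-(W\mathbf 1)_i|<\tfrac1{16}e^{-cm^4}\varepsilon_mD\Big)\le\frac3{10}.$$
*For non-adaptive controllers, no condition on $N$ is needed.*

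The proof is in Appendix C. When $K\le S$, including the case of continuous conductances, we have $\varepsilon_m=1/K$. The worst-case error of BM is then optimal, up to a factor depending on $m$, against all $m$-read controllers. When $K/S\to\infty$, two folded reads already improve on it by a factor of order $\sqrt{K/S}$.

The constant in Theorem 2 deteriorates as $m$ grows. The next bound covers that regime.

**Theorem 3 (Any number of reads).** *Let $s'=\min\{S,mK\}$ and $n'=\lceil(40mK/s')^2\rceil$, and suppose $D\ge n'$ and $N\ge cn'(mK)^2$. For every $m$-read controller there is $W\in\mathcal G_S^{N\times D}$ such that*
$$\frac1N\sum_{i=1}^N\Pr\Big(|\hat y_i-(W\mathbf 1)_i|<\frac Dc\min\Big\{\frac1{mK},\frac S{(mK)^2}\Big\}\Big)\le\frac35 .$$
*For non-adaptive controllers, no condition on $N$ is needed.*

The proof is in Appendix D. On large arrays, a $b$-bit ADC therefore yields at most $2b+2\log_2m+O(1)$ bits in the worst case.

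## 3 Scaling Up Exact Readout

For $x\in\{-1,0,1\}^D$, as in bit-serial operation, the outputs lie in $S^{-1}\mathbb Z$ and can be recovered exactly.

**Corollary 4 (Exact readout).** *Let $S<\infty$ and $D\ge e^{cm^4}$, and suppose reads are noiseless. Let $K_m$ be the least $K$ for which some rail and some non-adaptive $m$-read controller return each output exactly with probability at least $2/3$, for every $W\in\mathcal G_S^{N\times D}$ and ternary $x$. Then*
$$S\,(e^{-cm^4}D)^{1/\beta_m}\le K_m\le\big\lceil S\,(2000D)^{1/\beta_m}\big\rceil .$$

*Proof.* At the upper value, Theorem 1 with $C=1$ and $\delta=1/3$ gives error below $1/(2S)$, so rounding is exact. Conversely, Theorem 2 forces $D<n$, and hence $D<e^{cm^4}L^{\beta_m}$. This implies $L>1$, so $L=K/S$. ∎

| Reads $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Output bits per additional ADC bit, for $K\ge S$ | 1 | 3/2 | 7/4 | 15/8 |
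| ADC bits per doubling of $D$, for exact readout | 1 | 2/3 | 4/7 | 8/15 |

**Reads needed to double the precision.** Let $L=K/S\to\infty$. By Theorem 1, $\lceil\log_2\log_2L\rceil+1$ reads give error $O(DS/K^2)$ at confidence $2/3$. By Theorem 2, reaching this error on all array sizes requires $L^{2^{1-m}}=O(e^{cm^4})$. Hence $(1+o(1))\log_2\log_2L$ reads are necessary and sufficient.

## 4 Conclusion, Limitations, and Future Work

In the model of Section 1.1, a fixed number of reads improves the worst-case error of bound management by an unbounded factor exactly when $K/S$ is unbounded. Input folding attains the best exponent for every fixed number of reads.

**Limitations.** The construction needs conductances on an exact grid, which asymmetric or variable devices violate. It also needs low noise and a width-independent rail, whereas Wu et al. use a rail of order $\sqrt D$. Their main configuration, a 9-bit ADC with about 1,000 device states, has $L\approx1$, so folding gains nothing there.

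The lower bounds concern one MVM computed by forward reads of a large worst-case array. They do not address typical weights or amortization over many inputs. The constants are not optimized, and we make no claim about energy or training loss.

**Future Work.** It remains to determine how the exponent degrades under static programming error, and how many rows the adaptive lower bound really needs.

# Supplementary Material

## A Notation and Standard Tools

We write $|\cdot|$ for the Euclidean norm and $d(a,V)$ for the distance from $a$ to a subspace $V$. Floors act coordinatewise, and $\psi(t)=\operatorname{dist}(t,\mathbb Z)^2$. Constants in $O(\cdot)$ are absolute. We use two standard results (Vershynin, 2018, Chapters 2 and 8).

**Bernstein's inequality.** Consider a sum of independent centered variables, each bounded by 1 in magnitude, with total variance at most $g$. Its magnitude exceeds $R$ with probability at most $2\exp(-R^2/(2g+2R/3))$.

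**VC bound.** For $N$ i.i.d. samples and a class of sets of VC dimension $\nu$, the expected supremum over the class of the difference between empirical and true probability is $O(\sqrt{\nu/N})$. Intersections and symmetric differences of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$.

## B Proof of Theorem 1

Put $\ell=\ln(4/\delta)\ge2$. Fix a row $w$ and let $y=\langle w,x\rangle/D\in[-1,1]$. If $|t|\le C$ and $|\xi|\le C/K$, then
$$|Q_{K,C}(t+\xi)-t|\le2C/K. \tag{2}$$

**The first read.** Apply $u=Cx/D$, which is admissible since $C\le D$. By (2), this estimates $y$ within $\epsilon_1=2/K$. Since $\varepsilon_m=(s/K^2)L^{2^{1-m}}$, the theorem follows if $L\le128\ell$.

Assume now that $L>128\ell$, so $s=S$ and $L>256$. Replace $m$ by $\min\{m,\lfloor\log_2L\rfloor\}$. This increases $\varepsilon_m$ by a factor of at most $L^{4/L}\le2$.

**The folded reads.** For $j=2,\dots,m$, define the deterministic parameters
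$$\ell_j=\ell+m-j,\qquad g_j=\frac1{4S\epsilon_{j-1}},\qquad R_j=2\sqrt{g_j\ell_j},\qquad \epsilon_j=\min\Big\{\epsilon_{j-1},\frac{2R_j}{Kg_j}\Big\}.$$
We have $g_j\ge L/8\ge\ell+\log_2L\ge\ell_j$ and $R_j\ge\sqrt L\ge C$.

Skip read $j$ if $\epsilon_j=\epsilon_{j-1}$. Otherwise draw $v$ and $e$ as in (1) with gain $g_j$, and apply $u=Ce/R_j\in[-1,1]^D$. Since $R_j\le2g_j$, Bernstein's inequality gives $|\langle w,e\rangle|\le R_j$ except with probability $2e^{-\ell_j}$. These probabilities sum to at most $2e^{-\ell}/(1-e^{-1})\le\delta$. Assume that none of the exceptions occurs.

**Unwrapping.** By (2), read $j$ gives a number $f$ with $|f-\langle w,e\rangle|\le2R_j/K$. Because the read was not skipped, $2R_j/K<g_j\epsilon_{j-1}=1/(4S)$.

Suppose the current estimate $\tilde y$ has error at most $\epsilon_{j-1}$. Then (1) gives
$$|g_j\tilde y-f-\langle w,v\rangle|<1/(2S).$$
Rounding $g_j\tilde y-f$ to $S^{-1}\mathbb Z$ therefore recovers $\langle w,v\rangle$. The new estimate $(f+\langle w,v\rangle)/g_j$ has error at most $\epsilon_j$.

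**Solving the recursion.** Put $E_j=\epsilon_jK^2/S$. Then $E_1=2L$ and $E_j=\min\{E_{j-1},\sqrt{64\ell_jE_{j-1}}\}$. By the weighted AM–GM inequality,
$$E_m\le(2L)^{2^{1-m}}\prod_{i\ge0}\big(64(\ell+i)\big)^{2^{-i-1}}\le128(\ell+1)L^{2^{1-m}}.$$
Including the factor 2 from reducing $m$, the error in $y$ is at most $384\,\ell\,\varepsilon_m$. The applied inputs depend neither on the row nor on earlier answers, so the same reads serve all rows. ∎

**Remark 5 (A finite DAC suffices).** Suppose also that $C\ge1$ and the noise is at most $C/(2K)$. Stochastically round each $u$ to the grid $\varrho\mathbb Z$, where $1/\varrho$ is an integer. This adds a centered error of variance at most $\varrho\,\mathbb E\|u\|_1$ to a row's current.

Since $\mathbb E\|e\|_1\le2g_j$, and $E_{j-1}\ge1$ gives $g_j\le K^2$, every read has $\mathbb E\|u\|_1\le CK$. By Chebyshev's inequality, the added error exceeds $C/(2K)$ with probability at most $4\varrho K^3$. Thus $3\log_2K+\log_2(m/\delta)+O(1)$ DAC bits give Theorem 1 with failure probability $2\delta$, independently of $D$.

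## C Anti-Concentration and the Lower Bound for $m$ Reads

Let $p$ be uniform on $[1/4,3/4]$. Given $p$, let $z_1,\dots,z_n$ be independent Bernoulli$(p)$ variables. Write $\mu_n$ for the resulting law of $z$, and $\Pr_p$ for probability given $p$.

### C.1 A small-ball bound with one scale per dimension

For $a_1,\dots,a_n\in\mathbb R^q$ and $1\le r\le q$, define
$$k_r=1+\min_{\dim V=r-1}\ \sum_{j}\min\{1,d(a_j,V)^2\}. \tag{3}$$
Then $k_1\ge\dots\ge k_q\ge1$.

**Lemma 6 (Small balls).** *For every $p\in[1/4,3/4]$ and every closed unit cube $J\subset\mathbb R^q$,*
$$\Pr\nolimits_p\Big(\sum_jz_ja_j\in J\Big)\le(18\sqrt q)^q\prod_{r=1}^qk_r^{-1/2}.$$

*Proof.* If $J$ has center $y$, its indicator at $t$ is at most $e^{\pi q/4}e^{-\pi|t-y|^2}$. Also
$$|1-p+pe^{2\pi it}|^2=1-4p(1-p)\sin^2\pi t\le1-3\psi(t).$$
Writing the Gaussian as a Fourier integral bounds the probability by
$$e^{\pi q/4}\int_{\mathbb R^q}e^{-\pi|\zeta|^2-F(\zeta)}\,d\zeta,\qquad F(\zeta)=\sum_j\psi(\langle\zeta,a_j\rangle).$$

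Choose indices $j_1,j_2,\dots$ at random as follows. At step $r\le q$, let $V$ be the span of the vectors already chosen, and put $\theta_j=\min\{1,d(a_j,V)^2\}$ and $\Theta_r=\sum_j\theta_j\ge k_r-1$. If $\Theta_r=0$, stop. In that case $k_r=\dots=k_q=1$. Otherwise choose $j_r=j$ with probability $\theta_j/\Theta_r$, and set
$$Y_r(\zeta)=\exp\Big(-\frac{\Theta_r}{q\,\theta_{j_r}}\psi(\langle\zeta,a_{j_r}\rangle)\Big).$$
Set $Y_r=1$ after stopping. By Jensen's inequality, $\mathbb E[Y_r(\zeta)\mid j_1,\dots,j_{r-1}]\ge e^{-F(\zeta)/q}$. Hence $e^{-F(\zeta)}\le\mathbb E\prod_rY_r(\zeta)$.

Fix the chosen indices and extend the Gram–Schmidt vectors of the $a_{j_r}$ to an orthonormal basis. In this basis, $\langle\zeta,a_{j_r}\rangle$ equals $d_r\zeta_r$ plus a linear function of $\zeta_1,\dots,\zeta_{r-1}$, where $d_r>0$ and $\theta_{j_r}=\min\{1,d_r^2\}$. For all $A,d>0$ and $t_0\in\mathbb R$,
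$$\int_{\mathbb R} e^{-\pi t^2-A\psi(dt+t_0)}\,\mathrm dt\le(1+2/d)\sqrt{\pi/A}.$$
Indeed, the periodic factor has integral at most $\sqrt{\pi/A}/d$ on each interval $[i/d,(i+1)/d]$, and the suprema of $e^{-\pi t^2}$ on these intervals sum to at most $2+d$.

Now integrate in the order $\zeta_q,\dots,\zeta_1$. Coordinates from the stopping step onward contribute 1. Every other coordinate $r$ contributes at most
$$\min\{1,3\sqrt{\pi q/\Theta_r}\}\le8\sqrt{q/k_r}.$$
The lemma follows since $8e^{\pi/4}<18$. ∎

### C.2 Estimating a bias from unsaturated reads

The next lemma is where the exponent arises.

**Lemma 7 (Bias estimation).** *Let $M\ge1$ and $0<\gamma\le1/2$. Let $a_0,a_1,\dots,a_n\in\mathbb R^q$ satisfy $|a_0|\le M$ and $\sum_{j\ge1}|a_j|^2\le M^2$. Put*
$$X=pa_0+\sum_{j=1}^n(z_j-p)a_j .$$
*If a function $\hat p$ satisfies $\Pr(|\hat p(\lfloor X\rfloor)-p|\le\epsilon)\ge\gamma$, then $\epsilon\ge(q/\gamma)^{-O(q)}M^{-\beta_q}$.*

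*Proof.* In this proof, $\lesssim$ hides a factor $(q/\gamma)^{O(q)}$. Define $k_r$ by (3) from $a_1,\dots,a_n$. Since $k_r\le2M^2$, the numbers $t_r=M\sqrt{2/k_r}$ are at least 1. We will show that
$$1\lesssim\epsilon\prod_{i\le q}t_i, \tag{4}$$
$$t_{r+1}\lesssim\epsilon M^2\prod_{i\le r}t_i\qquad(0\le r<q). \tag{5}$$

These inequalities imply the lemma. Let $B$ be a common implied factor and put $G_r=B\epsilon M^2\prod_{i\le r}t_i$. By (5), $G_{r+1}=G_rt_{r+1}\le G_r^2$. By (4), $M^2\le G_q\le G_0^{2^q}$. Thus $B\epsilon M^2\ge M^{2^{1-q}}$.

**Counting all outcomes.** We have $\mathbb E|X-pa_0|^2\le M^2/4$, so $|X|\le2M/\sqrt\gamma$ except with probability $\gamma/4$. This leaves $\lesssim M^q$ values of $\lfloor X\rfloor$. Each value leads to success only for $p$ in an interval of length $2\epsilon$. By Lemma 6, each has probability $\lesssim\prod_ik_i^{-1/2}$ under every $\Pr_p$. Summing over the values and integrating over $p$ gives (4).

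**Removing exceptional coordinates.** Fix $0\le r<q$. For $T\subset\{1,\dots,n\}$, define $k_i(T)$ by (3) with the sum restricted to $j\notin T$. Let $\lambda_1(T)\ge\dots\ge\lambda_q(T)$ be the eigenvalues of
$$\Sigma_T=I+\sum_{j\ge1,\ j\notin T}a_ja_j^{\mathsf T}.$$
Neither $k_i(T)$ nor $\lambda_i(T)$ increases when $T$ grows. We claim that some $T$ satisfies
$$|T|\le2qk_{r+1},\qquad\lambda_i(T)\le2k_i(T)\quad\text{for all }i>r. \tag{6}$$

Start from $T=\emptyset$. While some $i>r$ violates the second condition, take a subspace $V$ attaining $k_i(T)$ and add to $T$ every $j$ with $d(a_j,V)>1$. This adds at most $k_i(T)$ indices. The enlarged set $T'$ satisfies $\sum_{j\notin T'}d(a_j,V)^2\le k_i(T)-1$. Applying the Courant–Fischer theorem to $V^\perp$ gives $\lambda_i(T')\le k_i(T)$.

If the same $i$ is selected again at a later set $T''$, then $k_i(T'')<\lambda_i(T'')/2\le k_i(T)/2$. Since $k_i(\cdot)\ge1$, the process ends, and index $i$ accounts for at most $2k_i\le2k_{r+1}$ additions. This proves (6).

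**Counting outcomes in a short window.** Split $[1/4,3/4]$ into intervals of length $h=1/(2\lceil M\sqrt{k_{r+1}}\rceil)$, and condition on $p\in[p_0,p_0+h]$, one of these intervals. Write
$$X=\Big[p_0a_0+\sum_{j\in T}(z_j-p_0)a_j\Big]+(p-p_0)\Big(a_0-\sum_{j\in T}a_j\Big)+Z,\qquad Z=\sum_{j\notin T}(z_j-p)a_j.$$
The bracket depends only on $z_T=(z_j)_{j\in T}$. The middle term has norm at most $hM(1+\sqrt{|T|})\le2\sqrt q$. Since $\mathbb E_p[Z^{\mathsf T}\Sigma_T^{-1}Z]\le q/4$, we have $Z^{\mathsf T}\Sigma_T^{-1}Z\le q/\gamma$ except with probability $\gamma/4$.

Outside that exception, and because $\Sigma_T\succeq I$, the whole unit cell containing $X$ lies within distance $4\sqrt{q/\gamma}$ of the bracket in the $\Sigma_T^{-1}$-norm. Comparing volumes, $\lfloor X\rfloor$ lies in a set determined by $z_T$ of size $\lesssim\sqrt{\det\Sigma_T}$.

Throughout the window, every value of $z_T$ satisfies
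$$\Pr\nolimits_p(z_T)\le(1+4h)^{|T|}\Pr\nolimits_{p_0}(z_T)\le e^{6q}\Pr\nolimits_{p_0}(z_T),$$
because $h|T|\le q\sqrt{k_{r+1}}/M\le\sqrt2\,q$. Given $p$ and $z_T$, each value of $\lfloor X\rfloor$ has probability $\lesssim\prod_ik_i(T)^{-1/2}$ by Lemma 6. Each value leads to success on at most a fraction $2\epsilon/h$ of the window. Summing over the values and over $z_T$, and then averaging over the windows, gives
$$\frac{3\gamma}4\lesssim\epsilon M\sqrt{k_{r+1}}\ \prod_{i=1}^q\sqrt{\frac{\lambda_i(T)}{k_i(T)}}. \tag{7}$$

**Deduction of (5).** By (6), the factors in (7) with $i>r$ are at most $\sqrt2$. Suppose first that $r=0$ or $k_r\ge4qk_{r+1}$. For $i\le r$ we then have $k_i(T)\ge k_i-|T|\ge k_i/2$ and $\lambda_i(T)\le2M^2$, so factor $i$ is at most $\sqrt2\,t_i$. As $M\sqrt{k_{r+1}}=\sqrt2M^2/t_{r+1}$, (7) gives (5).

In the remaining case, $t_{r+1}\le2\sqrt q\,t_r$. The case $r=0$ gives $1\le t_1\lesssim\epsilon M^2$, and all $t_i\ge1$, so (5) holds here too. ∎

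### C.3 Large inputs saturate

Put $\eta=1/(20m)$ and $\Lambda=(18/\eta)^2$. For $a\in\mathbb R^n$, let $H=\{j:|a_j|>L\}$. Call $a$ *moderate* if
$$|H|\le\Lambda,\qquad\sum_{j\notin H}a_j^2\le\Lambda L^2,\qquad\Big|\sum_{j\notin H}a_j\Big|\le4^\Lambda L.$$

**Lemma 8 (Saturation).** *If $a$ is not moderate and $z\sim\mu_n$, then $\Pr(\langle a,z\rangle\in J)\le\eta$ for every closed interval $J$ of length $L$.*

*Proof.* Rescale so that $L=1$, and suppose the probability exceeds $\eta$. Lemma 6 with $q=1$ gives $\sum_j\min\{1,a_j^2\}\le\Lambda$. This yields the first two conditions.

Put $\sigma=\sum_{j\notin H}a_j$ and write $\langle a,z\rangle=\sum_{j\in H}a_jz_j+p\sigma+Z$. Then $\mathbb EZ^2\le\Lambda/4$, so $\Pr(|Z|>\Lambda)\le\eta/2$. With probability at least $\eta/2$, therefore, $p\sigma$ lies in a fixed union of at most $2^\Lambda$ intervals of length $1+2\Lambda$. Since $p$ has density 2, we get $|\sigma|\le12\Lambda2^\Lambda/\eta\le4^\Lambda$. Thus $a$ is moderate. ∎

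### C.4 Proof of Theorem 2

**Reduction to integer sums.** Put $\Delta=\lfloor S/s\rfloor/S$, or $\Delta=1/s$ if $S=\infty$. Then $1/(2s)\le\Delta\le1/s$. Given $w_i\in\{-s,\dots,s\}^n$, form row $i$ of $W$ by repeating each entry of $\Delta w_i$ exactly $\lfloor D/n\rfloor$ times and padding with zeros. All entries lie in $\mathcal G_S$.

An estimate of $(W\mathbf 1)_i$ with error below $D/(8sn)$ determines $\sum_jw_{ij}$ by rounding. Call row $i$ *correct* if this rounding gives the true sum. Since $1/(8sn)\ge e^{-cm^4}\varepsilon_m/16$, it suffices to find a random $W$ for which the expected fraction of correct rows is at most $3/10$.

Every read has ADC input $(2C/K)\langle a,w_i\rangle+\xi_i$ in row $i$, for a vector $a\in\mathbb R^n$ determined by $u$. We take
$$w_i=sz_i'-z_i,$$
where all $z_i$ and $z_i'$ are independent with law $\mu_n$.

**Discarding saturating reads.** Call a row *exposed* if its ADC input lies in $[-C,C]$ during some read whose vector $a$ is not moderate. Given $z_i$ and $\xi_i$, this confines $\langle a,z_i'\rangle$ to an interval of length $K/s=L$. For a fixed non-moderate $a$, it has probability at most $\eta$ by Lemma 8.

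As $a$ varies, these events are slabs in the variable $(w_i,\xi_i)\in\mathbb R^{n+1}$. By the VC bound and $N\ge cm^2n$, the expected supremum of their empirical frequencies over all non-moderate $a$ is at most $2\eta$ for each read. The supremum covers adaptive choices of $a$. Hence the expected fraction of exposed rows is at most $2m\eta=1/10$.

**Discretizing the other reads.** For moderate $a$, define $\tilde a$ by setting the entries in $H$ to zero and truncating the others toward zero to multiples of $1/n$. Then $\sum_{j\notin H}|a_j-\tilde a_j|\le1$. For non-moderate $a$, put $\tilde a=0$.

Let $\mathcal A$ be the set of $m\times n$ matrices whose rows arise in this way. Each such row has norm at most $\sqrt\Lambda L$ and sum of magnitude at most $2\cdot4^\Lambda L$. Since $L\le n$, we have $|\mathcal A|\le(3n^2)^{mn}\le2^N$.

**A fixed matrix rarely determines the count.** Put $\gamma=2^{-30}(5\cdot2^\Lambda)^{-m}$, so that $\ln(1/\gamma)=O(m^3)$. We claim that, for each $A\in\mathcal A$ and $z\sim\mu_n$, no function of $\lfloor Az\rfloor$ equals $\sum_jz_j$ with probability $\gamma$ or more.

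Suppose one does. Form $X\in\mathbb R^{m+1}$ by appending to $Az$ the auxiliary coordinate
$$X_{m+1}=\frac L{\sqrt n}\sum_j(z_j-p).$$
This $X$ has the form in Lemma 7, with $q=m+1$, $a_0=(A\mathbf 1,0)$ and $M=2\sqrt m\,4^\Lambda L$. Since
$$p=\frac1n\sum_jz_j-\frac{X_{m+1}}{L\sqrt n},$$
some function of $\lfloor X\rfloor$ estimates $p$ within $1/(L\sqrt n)$ with probability at least $\gamma$. Lemma 7 gives
$$\frac1{L\sqrt n}\ge e^{-O(m^4)}L^{-\beta_{m+1}}.$$
As $2(\beta_{m+1}-1)=\beta_m$, this says $n\le e^{O(m^4)}L^{\beta_m}$. That contradicts the definition of $n$ for large $c$, and the claim follows.

**Removing adaptivity.** Put $N_0=\lceil N/10\rceil$. Fix a set $\mathcal R$ of $N_0$ rows and a matrix $A\in\mathcal A$. Fix also one advice symbol, from an alphabet of size $5\cdot2^\Lambda$, for each read and each row of $\mathcal R$.

Consider a simulator that knows the controller's random seed, all the noise, all $z_i'$, and the $z_i$ with $i\notin\mathcal R$. For $i\in\mathcal R$, all it learns about $z_i$ is $\lfloor Az_i\rfloor$. It runs the controller and answers the $l$-th read, with vector $a$, as follows.

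- For $i\notin\mathcal R$, it computes the true output.
- For $i\in\mathcal R$ and non-moderate $a$, the advice selects $C$ or $-C$.
- For $i\in\mathcal R$ and moderate $a$, the advice supplies $(z_{ij})_{j\in H}$. If row $l$ of $A$ is $\tilde a$, these bits and $\lfloor Az_i\rfloor$ confine $\langle a,w_i\rangle$ to a known interval of length 3. At most five ADC outputs remain possible, and the advice selects one.

The controller's final output then gives a guess of $\sum_jz_{ij}$ for each $i\in\mathcal R$. If the advice is inconsistent, the simulator guesses arbitrarily.

The pairs $(\sum_jz_{ij},\lfloor Az_i\rfloor)$ for $i\in\mathcal R$ are independent of each other and of the simulator's other information. The optimal probability of guessing all the counts therefore factorizes. By the claim, it is at most $\gamma^{N_0}$.

If at least $N_0$ rows are correct and unexposed in the real run, then some choice of $\mathcal R$, $A$ and advice reproduces that run and makes every guess right. A union bound shows that this has probability at most
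$$2^N\,|\mathcal A|\,(5\cdot2^\Lambda)^{mN_0}\gamma^{N_0}\le2^{2N-30N_0}\le2^{-N}.$$
The expected fraction of correct rows is thus at most $1/10+1/10+2^{-N}\le3/10$.

**Non-adaptive controllers.** For smaller $N$, apply the same inputs to many stacked arrays of $N$ rows and decode each array separately. The bound holds for a sufficiently tall stack, and hence for at least one array in it. ∎

## D Proof of Theorem 3

Write $s,n$ for $s',n'$, and use the reduction to integer sums from Appendix C.4. Since $n\le1601(mK/s)^2$, the error in the theorem is at most $D/(8sn)$ for large $c$. It suffices to bound the expected fraction of correct rows by $3/5$.

**A random edge.** For integers $-s\le t<s$, put
$$\omega(t)=\frac{\min\{t+s+1,\ s-t\}}{s(s+1)},$$
and let $\omega=0$ elsewhere. This is a probability distribution. Choose $j$ uniformly from $\{1,\dots,n\}$. Draw $w_j$ from $\omega$ and the other coordinates of $w$ uniformly from $\{-s,\dots,s\}$, all independently. Let $w^+$ be $w$ with coordinate $j$ increased by one.

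Let $U$ be uniform on $\{-s,\dots,s\}^n$, and put $\varphi(t)=(2s+1)(\omega(t-1)-\omega(t))$. Then $\mathbb E\varphi(U_j)=0$ and $|\varphi|\le2/s$. Let $f$ be the indicator of a halfspace, and let $\sigma_j=\pm1$ be its direction of monotonicity in coordinate $j$. Summation by parts and the Cauchy–Schwarz inequality give
$$\Pr\big(f(w)\ne f(w^+)\big)=\frac1n\,\mathbb E\Big[f(U)\sum_j\sigma_j\varphi(U_j)\Big]\le\frac2{s\sqrt n}\le\frac1{20mK}.$$

**Indistinguishable endpoints.** Give each row an independent random edge $\{w,w^+\}$, and let a fair coin choose the endpoint that it stores. Call a row *split* if its two endpoints would give different outputs in some read of the run, with the realized noise.

Each read has $K$ thresholds. The event that a threshold separates the endpoints is a symmetric difference of two halfspaces in the variable $(w,w^+,\xi_i)$. By the VC bound, the expected fraction of split rows is at most
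$$mK\Big(\frac1{20mK}+O\big(\sqrt{n/N}\big)\Big)\le\frac1{10}.$$

Flipping the coin of an unsplit row leaves the entire run unchanged, so the row stays unsplit, while its sum changes by one. Each row is therefore both correct and unsplit with probability at most $1/2$. The expected fraction of correct rows is at most $3/5$. Stacking, as in Appendix C.4, removes the condition on $N$ for non-adaptive controllers. ∎
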